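# COEFFICIENT IDENTIFICATION IN THE OBSTACLE PROBLEM: CONDITIONS FOR STRONG STATIONARITY AND UNIQUENESS OF MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least squares identification of a parameter $u\in H^2$ in an obstacle problem in dimension $d\le3$, with diffusivity $e(u)$, $e'\neq0$, and source $\beta u-b\cdot\nabla u+g$, $b$ constant. We give conditions under which the known C-type multiplier rule improves to strong stationarity, without strict complementarity. If the lower bound on $u$ is inactive almost everywhere, strong multipliers exist and are unique whenever $b\ne0$, as in the Reynolds lubrication problem. The same is true if $b=0$, $\beta e'\ge0$ and $(\beta,g)\neq0$ a.e. on the contact set. For $d=2$ existence persists with an active bound, provided that the bound is inactive a.e. on the biactive set and that the non-contact set has finitely many components, on each of which $u$ acts. In this result the obstacle is removed from the part of the contact set where the source vanishes identically. Counterexamples show that some restriction on the active bound is needed and that the planar result is false for $d=1$.

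**Mathematics Subject Classification.** 49K20, 35R30, 35J86.

**Keywords and phrases.** Inverse problem, strong stationarity, unique continuation, variational inequality.

## 1. INTRODUCTION

This paper deals with first order conditions for the recovery of a coefficient in an obstacle problem. For $u\in U=\{w\in H^2(\Omega)\mid w\ge\underline\epsilon\}$, $\underline\epsilon>0$, let $y(u)\in K=\{v\in H_0^1(\Omega)\mid v\ge0\}$ be the solution of

$$\int_\Omega e(u)\nabla y\cdot\nabla(v-y)\,dx\ge(f(u),v-y)\quad\text{for all }v\in K.\tag{1.1}$$

Here $\Omega\subset\mathbb R^d$, $1\le d\le3$, is a bounded Lipschitz domain. The function $e\in C^2([\underline\epsilon,\infty))$ has a positive lower bound, and $e'$ has no zero. The source is $f(u)=Fu+g$, with $F\in L(H^2(\Omega),L^2(\Omega))$ and $g\in L^2(\Omega)$. Given $y_d\in L^2(\Omega)$ and $\alpha>0$, the identification problem reads

$$\text{minimize}\quad J(u)=\tfrac12|y(u)-y_d|_{L^2}^2+\tfrac\alpha2|u|_{H^2}^2\quad\text{over }u\in U.\tag{P}$$

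Our main result concerns sources with

$$Fu=\beta u-b\cdot\nabla u,\qquad\beta\in L^\infty(\Omega),\quad b\in\mathbb R^d.\tag{1.2}$$

This class contains the pure coefficient problem $F=0$. It also contains the lubrication problem [1], where $u$ is a film thickness, $y$ is a pressure, $e(u)=u^3$ and $f(u)=-\partial u/\partial x_2$.

Problem (P) was analyzed by Hintermüller [9]. Write $A=-\operatorname{div}(e(u)\nabla\,\cdot\,)$ and $\lambda=Ay-f(u)$. For $F\in L(H^2,L^\infty)$, Theorem 4.5 of [9] shows that solutions obtained as limits of a penalization admit $p\in H_0^1(\Omega)$ and $\mu$ with

$$Ap+\mu=y-y_d,\tag{1.3}$$

$$\alpha(u,h)_{H^2}+(Fh,p)-(e'(u)h\nabla y,\nabla p)\ge0\quad\text{for all }h\in U-u,\tag{1.4}$$

$$\lambda p=0,\qquad\langle\mu,\chi y\rangle=0\quad\text{for all }\chi\in C^1(\bar\Omega),\tag{1.5}$$

$$\langle\mu,p\rangle\ge0,\qquad\mu\in L^\infty(\Omega)^*,\qquad\mu y=0.\tag{1.6}$$

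Our $(p,\mu)$ is $-(p^*,\mu^*)$ in [9]. This is a system of C-stationarity type. For matrix valued coefficients, systems of this type and a primal condition are derived in [8, 15]. Such systems do not fix the signs of $p$ and $\mu$ on the biactive set, and they can hold at points which admit a descent direction.

Strong stationarity [14] fixes both signs and excludes descent directions. For distributed control of the source it goes back to [12, 13]. That argument needs controls which are dense in $H^{-1}(\Omega)$; certain control bounds are admitted in [17]. Without density, strong stationarity may fail, and the weaker M-stationarity is obtained in [19] under an assumption on approximating adjoint states. In (P) density is not available in general. For $F=0$, for instance, a variation of $u$ produces no force in the interior of the contact set. To our knowledge, strong stationarity has not been established for (P) in the presence of a biactive set.

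We prove it in Theorem 4.6 for sources of the form (1.2). Suppose first that $u>\underline\epsilon$ a.e.; a weaker condition (H1) suffices.

- If $b\ne0$, a local solution is strongly stationary, and (1.3)–(1.5) has exactly one solution. Nothing is assumed about the contact set. This covers the planar lubrication problem, for which $F\notin L(H^2,L^\infty)$.
- The same holds if $b=0$, $\beta e'\ge0$ and $(\beta,g)\ne0$ a.e. on $\{y=0\}$.
- If $b=0$, $d\ge2$ and $\{y>0\}$ has finitely many components, strong multipliers exist. For $d=3$ we need $\beta e'\ge0$ or Lipschitz $\beta,g$.

For $d=2$ and finitely many components, the bound may moreover be active on large sets. It suffices that it is inactive a.e. on the biactive set and that $u$ acts somewhere in each component, see (H2). In the last two results the redundant obstacle is removed from the part of the contact set where $f$ vanishes identically. Section 5 shows that strong stationarity is false under the hypotheses of [9] alone.

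The proof has two parts. We first show that strong stationarity follows if the homogeneous multiplier system has only the trivial solution or, for $d\ge2$, a finite dimensional solution space. The first alternative is a version of the linear independence qualification of [14, 18]. The second resembles the finite codimension conditions of smooth control theory [11]. It uses that points have zero capacity, a fact exploited for complementarity sets in [7]. The main step is then to show that the structure of (1.1) enforces one of these alternatives: a homogeneous multiplier solves an elliptic equation and a transport equation at the same time. For other problems, observability and unique continuation serve as constraint qualifications in [3, 16].

Section 2 linearizes (1.1), and Section 3 gives the criterion for the existence of multipliers. Section 4 verifies the criterion and contains the main theorem. Examples follow in Section 5.

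We write $|\cdot|_S$ for the norm of $S(\Omega)$, $(\cdot,\cdot)$ for the $L^2$-product and $\langle\cdot,\cdot\rangle$ for the pairing of $H^{-1}$ and $H_0^1$. We set $|v|_{H^2}^2=|v|_{L^2}^2+|\nabla v|_{L^2}^2+|D^2v|_{L^2}^2$ and $v^\pm=\max\{\pm v,0\}$. Pointwise relations hold almost everywhere, and $C$ is a generic constant.

## 2. LINEARIZATION OF THE LOWER LEVEL PROBLEM

In Sections 2 and 3 the operator $F$ need not have the form (1.2). Fix $u\in U$ and put $y=y(u)$. We equip $H_0^1(\Omega)$ with the inner product $a(v,w)=(e(u)\nabla v,\nabla w)$ and its norm $\|\cdot\|$. Projections, orthogonal complements and polar cones refer to $a$.

By the Lewy–Stampacchia inequality (see also [9, Th. 3.5]), the multiplier $\lambda(w)$ of (1.1) at any $w\in U$ satisfies

$$0\le\lambda(w)\le f(w)^-,\qquad\lambda(w)y(w)=0.\tag{2.1}$$

Thus $Ay\in L^2(\Omega)$, so $y\in C(\bar\Omega)$ with $y=0$ on $\partial\Omega$ [5, Ch. 8]. The set $\mathcal I=\{y>0\}$ is open, and $\{y\ge t\}$ is a compact subset of it for $t>0$.

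We have $e(u)\in H^2(\Omega)\subset W^{1,6}(\Omega)\cap C(\bar\Omega)$. Repeated use of interior $L^s$-regularity for $-\Delta v=(Av+\nabla e(u)\cdot\nabla v)/e(u)$ shows, on any open subset of $\Omega$, that

$$v\in H^1_{\rm loc},\quad Av\in L^s_{\rm loc},\quad2\le s\le5\quad\Longrightarrow\quad v\in W^{2,s}_{\rm loc}.\tag{2.2}$$

In particular $y\in H^2_{\rm loc}(\Omega)$, and hence

$$\nabla y=0,\quad Ay=0,\quad\lambda=-f(u)\qquad\text{a.e. on }\{y=0\}.\tag{2.3}$$

Let $Z\subset\{y=0\}$ be a measurable set on which $f(w)=0$ for every $w\in U$. The choice $Z=\emptyset$ is always allowed. By (2.1), $\lambda(w)=0$ on $Z$. Therefore $y(w)$ also solves (1.1) with $K$ replaced by

$$K_Z=\{v\in H_0^1(\Omega)\mid v\ge0\text{ in }\Omega\setminus Z\}.$$

Removing the obstacle from $Z$ thus leaves (P) unchanged. Define

$$\mathcal R=\{v\mid y+tv\in K_Z\text{ for some }t>0\},\qquad\mathcal C_0=\{v\in\mathcal R\mid\lambda v=0\},\qquad\mathcal C=\overline{\mathcal C_0}.$$

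If $Z$ is a null set, $\mathcal C$ is the usual critical cone [12]. It then consists of all $v$ with $\lambda v=0$ and $v\ge0$ quasi-everywhere on $\{y=0\}$. The following properties are read off from $\mathcal C_0$ by taking closures.

- **(C1)** $\mathcal C$ is a closed convex cone, $\lambda v=0$ for $v\in\mathcal C$, and the bounded elements are dense in $\mathcal C$.
- **(C2)** $\mathcal C$ contains every $v\in K$ with $\lambda v=0$. If $v\in\mathcal C$, then $-v^-\in\mathcal C$, and $\varphi v\in\mathcal C$ for Lipschitz $\varphi\ge0$.
- **(C3)** $\mathcal L=\mathcal C\cap(-\mathcal C)$ contains every $v\in H_0^1(\Omega)$ with $|v|\le Cy$ in $\Omega\setminus Z$.

Let $\Pi$ be the projection onto $\mathcal C$, and let $T=\mathbb R_+(U-u)$. Define $G:H^2(\Omega)\to H_0^1(\Omega)$ by

$$a(Gh,v)=(Fh,v)-(e'(u)h\nabla y,\nabla v).$$

The next lemma is essentially known; compare [8, Th. 3.2].

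**Lemma 2.1.** *For $h\in T$ we have $y(u+th)=y+t\,\Pi Gh+o(t)$ in $H_0^1(\Omega)$ as $t\downarrow0$.*

*Proof.* Let $\Pi_Z$ be the projection onto $K_Z$ and $x=A^{-1}f(u)$. Then $y=\Pi_Zx$ and $x-y=-A^{-1}\lambda$. Elements of $\overline{\mathcal R}$ are nonnegative on $\{\lambda>0\}$, so $\mathcal C_0=\mathcal R\cap(x-y)^\perp$. If $v_n\in\mathcal R$ converge to $v\in(x-y)^\perp$, then $v^+-v_n^-\in\mathcal C_0$ converge to $v$. Hence $\mathcal R\cap(x-y)^\perp$ is dense in $\overline{\mathcal R}\cap(x-y)^\perp$. Under this density condition, the theorem of Mignot and Haraux [12, 6] states that $\Pi_Z(x+tk)=y+t\Pi k+o(t)$ for every $k$.

For $w\in U$ we can rewrite (1.1) as

$$y(w)=\Pi_ZA^{-1}\big[f(w)+\operatorname{div}\big((e(w)-e(u))\nabla y(w)\big)\big].$$

Since $\Pi_Z$ is nonexpansive and $y(\cdot)$ is locally bounded, it follows that

$$\|y(w)-y\|\le C|w-u|_{H^2}\quad\text{for }w\text{ near }u.\tag{2.4}$$

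For $w=u+th$ the argument of $\Pi_Z$ is therefore $x+tGh+o(t)$, and the claim follows. □

Every local solution of (P) is consequently *B-stationary*, that is,

$$J'(u;h)=(y-y_d,\Pi Gh)+\alpha(u,h)_{H^2}\ge0\quad\text{for all }h\in T.\tag{2.5}$$

We call $u$ *strongly stationary* if there is $(p,\mu)\in H_0^1(\Omega)\times H^{-1}(\Omega)$ satisfying (1.3), (1.4) and

$$p\in\mathcal C,\qquad\langle\mu,v\rangle\ge0\quad\text{for all }v\in\mathcal C.\tag{2.6}$$

If $Z$ is a null set, this is the classical notion of [13]. For every $Z$ it contains the full first order information, as well as the system of [9].

**Lemma 2.2.** *Conditions (1.3), (1.4), (2.6) imply (2.5), (1.5) and (1.6). In (1.6), $\mu$ is suitably extended from $H_0^1\cap L^\infty$ to $L^\infty(\Omega)$.*

*Proof.* For $z=\Pi Gh$ we have $Gh-z\in\mathcal C^\circ$. Hence $(y-y_d,z)\ge a(p,z)\ge a(p,Gh)$, and (1.4) gives (2.5). Properties (C1) and (C3) give (1.5), and $\langle\mu,p\rangle\ge0$ is clear.

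To construct the extension, put $c=|y-y_d|_{L^1}$. Let $v\in H_0^1(\Omega)$ with $|v|\le1$, and let $\theta$ be $\min\{kp^+,1\}$ or $\min\{kp^-,1\}$. By (C2), $(1\pm v)\theta\in\mathcal C$, so $|\langle\mu,v\theta\rangle|\le\langle\mu,\theta\rangle$. In the second case $-\theta=(kp^--\theta)-kp^-\in\mathcal C$, so $\langle\mu,\theta\rangle=0$. In both cases, testing (1.3) with $\theta$ yields

$$\langle\mu,\theta\rangle+\int_\Omega e(u)|\nabla p\cdot\nabla\theta|\,dx\le c.$$

Testing with $v\theta$ now gives $|(e(u)\theta\nabla p,\nabla v)|\le2c$. As $k\to\infty$ we obtain $|a(p^\pm,v)|\le2c$, and thus $|\langle\mu,v\rangle|\le5c$.

Truncating a bounded $v$ at the height $|v|_{L^\infty(\{y<s\})}$ changes it by an element of $\mathcal L$. So $\mu$ is dominated on $H_0^1\cap L^\infty$ by the seminorm $5c\lim_{s\downarrow0}|v|_{L^\infty(\{y<s\})}$. This seminorm vanishes on $yL^\infty(\Omega)$, and the Hahn–Banach theorem provides the extension. □

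## 3. EXISTENCE OF MULTIPLIERS

Let $\mathcal A=\{x\in\Omega\mid u(x)=\underline\epsilon\}$. Since $u$ is continuous, $T_0=C_c^\infty(\Omega\setminus\mathcal A)$ is a linear subspace of the convex cone $T$. We denote by $\mathcal N$ the space of all $q\in H_0^1(\Omega)$ which solve the homogeneous system

$$\lambda q=0,\tag{3.1}$$

$$a(q,v)=0\quad\text{if }v\in C_c^\infty(\mathcal I),\text{ or if }v\in H_0^1(\Omega)\text{ vanishes outside }Z,\tag{3.2}$$

$$a(q,Gh)=0\quad\text{for all }h\in T_0.\tag{3.3}$$

We shall use the following standard form of the Hahn–Banach theorem.

**Lemma 3.1.** *Let $\mathcal T\ni0$ be a convex cone in a vector space, $\ell$ a linear functional and $S$ a linear map into a Hilbert space $H$. If $\ell+C|S\cdot|_H\ge0$ on $\mathcal T$, then $\ell+(m,S\cdot)_H\ge0$ on $\mathcal T$ for some $m\in H$.*

*Proof.* The function $\rho(x)=\inf_{h\in\mathcal T}(\ell(h)+C|Sh+x|_H)$ is sublinear, and $|\rho(x)|\le C|x|_H$. Choose $m$ with $(m,\cdot)_H\le\rho$. Then $-(m,Sh)_H\le\rho(-Sh)\le\ell(h)$ for $h\in\mathcal T$. □

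For $d\ge2$, finitely many functionals cannot detect complementarity.

**Lemma 3.2.** *Let $d\ge2$, $z\in\mathcal C\cap L^\infty(\Omega)$, $\eta\in\mathcal C^\circ$ and $q_1,\dots,q_n\in H_0^1(\Omega)$. There are $z_r\in\mathcal C$ and $\eta_r\in\mathcal C^\circ$, $0<r<1$, with*

$$a(z_r,\eta_r)=0,\qquad a(\eta_r,q_i)=a(\eta,q_i)\ \text{ for all }i,\qquad\|z_r-z\|\to0\ \text{ as }r\to0.$$

*Proof.* Take a finite smooth partition of unity $\varphi_j\ge0$ on $\bar\Omega$ with $\operatorname{supp}\varphi_j\subset B_r(x_j)$. Define $\eta^j$ by $a(\eta^j,v)=a(\eta,\varphi_jv)$. Then $\sum_j\eta^j=\eta$, and $\eta^j\in\mathcal C^\circ$ by (C2). Apply Carathéodory's theorem for cones to the vectors $(a(\eta^j,q_i))_i\in\mathbb R^n$. It gives a set $I_r$ of at most $n$ indices and numbers $t_j\ge0$ such that $\eta_r=\sum_{j\in I_r}t_j\eta^j$ has the same products with the $q_i$ as $\eta$.

The function $\theta_r(x)=\min\{1,(2\log(|x|/r)/|\log r|)^+\}$ vanishes on $B_r(0)$ and equals $1$ outside $B_{\sqrt r}(0)$. Since $d\ge2$, we have $\int|\nabla\theta_r|^2dx\le C/|\log r|$. Put $z_r=z\prod_{j\in I_r}\theta_r(\cdot-x_j)\in\mathcal C$. Then $\varphi_jz_r=0$ for $j\in I_r$, so $a(z_r,\eta_r)=0$. With $E_r=\Omega\cap\bigcup_{j\in I_r}B_{\sqrt r}(x_j)$,

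$$|\nabla(z_r-z)|_{L^2}\le|\nabla z|_{L^2(E_r)}+Cn|z|_{L^\infty}|\log r|^{-1/2}\to0.\qquad\square$$

**Theorem 3.3.** *Let $u$ be B-stationary. If $\mathcal N=\{0\}$, or if $d\ge2$ and $\dim\mathcal N<\infty$, then $u$ is strongly stationary.*

*Proof.* Put $\hat p=A^{-1}(y-y_d)$ and $\ell(h)=\alpha(u,h)_{H^2}$. Moreau's decomposition shows that

$$\Pi(x+v+v')=\Pi x+v\quad\text{for }v\in\mathcal L,\ v'\in\mathcal C^\perp.\tag{3.4}$$

Let $Q_{\mathcal L}$ and $Q$ be the projections onto $\mathcal L$ and $\mathcal M=(\mathcal L\oplus\mathcal C^\perp)^\perp$. Then $\Pi x=Q_{\mathcal L}x+\Pi Qx$, and (2.5) implies

$$\ell(h)+a(Q_{\mathcal L}\hat p,Gh)+\|\hat p\|\,\|QGh\|\ge0\quad\text{for all }h\in T.$$

Lemma 3.1 gives $m\in\mathcal M$ such that $p_0=Q_{\mathcal L}\hat p+m$ satisfies $\nu(h):=\ell(h)+a(p_0,Gh)\ge0$ on $T$. In particular $\nu=0$ on $T_0$.

Consider the Lipschitz function $\Phi(x)=a(\hat p,\Pi x)-a(p_0,x)$. We have $\hat p-p_0\perp\mathcal L$ and $p_0\perp\mathcal C^\perp$. By (3.4), $\Phi$ is therefore invariant under translations by $\mathcal L+\mathcal C^\perp$. Condition (2.5) reads $\Phi(Gh)+\nu(h)\ge0$. As $T+T_0=T$, we conclude that

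$$\Phi(Gh+v)+\nu(h)\ge0\quad\text{for all }h\in T,\ v\in\mathcal V:=\overline{GT_0+\mathcal L+\mathcal C^\perp}.$$

An element of $\mathcal V^\perp$ lies in the closed span of $\mathcal C$, so it satisfies (3.1). It satisfies (3.2) by (C3), and (3.3) by definition. Thus $\mathcal V^\perp\subset\mathcal N$.

Let $Q_0$ be the projection onto $\mathcal V^\perp$. For every $x$ we have $x+Q_0(Gh-x)\in Gh+\mathcal V$, whence $\Phi(x)+\nu(h)+C\|Q_0(Gh-x)\|\ge0$. Take $x=z+\eta$ with $z\in\mathcal C$, $\eta\in\mathcal C^\circ$ and $a(z,\eta)=0$. Then $\Pi x=z$, and

$$a(\hat p,z)-a(p_0,z+\eta)+\nu(h)+C\|Q_0(Gh-z-\eta)\|\ge0.\tag{3.5}$$

We claim that (3.5) holds on all of $\mathcal C\times\mathcal C^\circ\times T$. If $\mathcal N=\{0\}$, then $Q_0=0$, and we add the inequalities for $(z,0,h)$ and $(0,\eta,0)$. Otherwise we apply Lemma 3.2 to $p_0$ and a basis of $\mathcal V^\perp$. This proves (3.5) for bounded $z$, and (C1) gives the general case.

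Lemma 3.1 now yields $q\in\mathcal V^\perp$ such that $p=p_0+q$ satisfies

$$a(\hat p-p,z)-a(p,\eta)+\ell(h)+a(p,Gh)\ge0\quad\text{on }\mathcal C\times\mathcal C^\circ\times T.$$

Set $\mu=A(\hat p-p)$, which is (1.3). Varying $z$, $\eta$ and $h$ separately gives (2.6) and (1.4). □

## 4. FIRST ORDER CONDITIONS

From now on $F$ has the form (1.2). We take $Z=\emptyset$ if $b\ne0$, and $Z=\{y=\beta=g=0\}$ if $b=0$. We also put

$$X=e'(u)\nabla y-b.$$

Two conditions on the set $\mathcal A$ will be used.

**(H1)** For some $\delta>0$, the set $\mathcal A\cap\{y<\delta\}\cap\{\lambda=0\}$ has measure zero.

**(H2)** (i) The set $(\mathcal A\cap\{y=\lambda=0\})\setminus Z$ has measure zero. (ii) Each component of $\mathcal I$ contains a set of positive measure on which $u>\underline\epsilon$ and $|X|+|\beta|>0$.

Condition (H1) holds if $u>\underline\epsilon$ a.e., and it implies (H2)(i).

### 4.1. The homogeneous system

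Let $q\in\mathcal N$. By (3.2) and (2.2), $Aq=0$ in $\mathcal I$ and $q\in W^{2,5}_{\rm loc}(\mathcal I)\subset C^1(\mathcal I)$. Integration by parts turns (3.3) into

$$X\cdot\nabla q=\beta q\quad\text{a.e. in }\Omega\setminus\mathcal A.\tag{4.1}$$

By (3.1), both sides vanish a.e. on $\{\lambda>0\}$. Under (H1), the equation in (4.1) therefore holds a.e. on $\{y<\delta\}$.

We use unique continuation in the following form. A solution $v\in H^2_{\rm loc}$ of $\Delta v=Vv$ in a domain of $\mathbb R^3$, with $V\in L^{3/2}_{\rm loc}$, which vanishes on a set of positive measure has a zero of infinite order [4]. It then vanishes identically [10]. We apply this to $v=\sqrt{e(u)}\,q$ and $V=\Delta\sqrt{e(u)}/\sqrt{e(u)}\in L^2$, adding dummy variables if $d<3$. The result is:

**(UC)** On each component of $\mathcal I$, either $q\equiv0$ or $q\ne0$ a.e.

**Lemma 4.1.** *Assume (H2)(i), and let $q\in\mathcal N$.*

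(a) *If $b=0$, then $q=0$ a.e. on $\{y=0\}\setminus Z$.*

(b) *For any $b$, if $q=0$ on $\mathcal I$, then $q=0$.*

*Proof.* Let $E=\{y=0,\ q\ne0\}\setminus Z$. Almost everywhere on $E$ we have $\lambda=0$, hence $u>\underline\epsilon$, and hence $b\cdot\nabla q+\beta q=0$ by (2.3) and (4.1).

If $b=0$, this gives $\beta=0$ and then $g=-\lambda=0$ a.e. on $E$. By the definition of $Z$, the set $E$ is null, which is (a). If also $q=0$ on $\mathcal I$, we may take $v=q$ in (3.2) and obtain $q=0$.

If $b\ne0$ and $q=0$ on $\mathcal I$, then $b\cdot\nabla q+\beta q=0$ a.e. in $\Omega$. Multiplication by $q\exp(kb\cdot x)$ and integration give

$$\int_\Omega\big(\beta-\tfrac k2|b|^2\big)q^2\exp(kb\cdot x)\,dx=0.$$

For large $k$ this forces $q=0$. □

**Lemma 4.2.** *If $b\ne0$ and (H1) holds, then $\mathcal N=\{0\}$.*

*Proof.* Let $\sigma$ be the sign of $e'$, and put

$$\varphi=\exp(\sigma b\cdot x),\qquad\psi=\varphi\,\frac{|e'(u)|}{e(u)},\qquad m=\psi Ay-e(u)\nabla y\cdot\nabla\psi.$$

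Then $\psi\in H^1\cap L^\infty$ and $m\in L^1(\Omega)$. By (2.3), $m=0$ a.e. outside $\mathcal I$. For $\theta\in H_0^1\cap L^\infty$, the identity $a(y,\psi\theta)=(Ay,\psi\theta)$ and an integration by parts yield

$$\int_\Omega m\theta\,dx=\int_\Omega\varphi|e'(u)|\nabla y\cdot\nabla\theta\,dx,\tag{4.2}$$

$$\int_\Omega(m+|b|^2\varphi)\theta\,dx=\sigma\int_\Omega\varphi X\cdot\nabla\theta\,dx.\tag{4.3}$$

Let $q\in\mathcal N$ and $E=\{q\ne0\}$. By (UC), $E\cap\mathcal I$ agrees a.e. with a union $S$ of components of $\mathcal I$. The function $\theta=1_S\min\{(ky-1)^+,1\}$ belongs to $H_0^1(\Omega)$, because it has compact support in $\mathcal I$ and $1_S$ is locally constant there. It satisfies $\nabla y\cdot\nabla\theta\ge0$. Letting $k\to\infty$ in (4.2), we find

$$\int_Em\,dx=\int_Sm\,dx\ge0.\tag{4.4}$$

Next take $\theta_k=\min\{k|q|,1\}$, which tends to $1_E$. Choose $\zeta\in C_c^\infty(\mathcal I)$ with $\zeta=1$ on $\{y\ge\delta\}$. On $\{y<\delta\}$ the transport equation gives $|X\cdot\nabla\theta_k|\le|\beta|1_{\{0<|q|<1/k\}}$. Hence $\int_\Omega(1-\zeta)\varphi X\cdot\nabla\theta_k\,dx\to0$.

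The field $\zeta\varphi X$ lies in $W^{1,1}$, and its restriction to $S$ has compact support in $S$. Therefore

$$\int_\Omega\zeta\varphi X\cdot\nabla\theta_k\,dx=-\int_\Omega\theta_k\operatorname{div}(\zeta\varphi X)\,dx\to-\int_S\operatorname{div}(\zeta\varphi X)\,dx=0.$$

Now (4.3) gives $\int_E(m+|b|^2\varphi)\,dx=0$. In view of (4.4), $E$ is a null set. □

**Lemma 4.3.** *If $b=0$, $\beta e'(u)\ge0$ and (H1) holds, then $\nabla q=0$ in $\mathcal I$ for every $q\in\mathcal N$.*

*Proof.* For $0<s<\delta$, the function $\phi=(\min\{y,\delta\}-s)^+$ has compact support in $\mathcal I$. We test $Aq=0$ with $\phi q$ and use the transport equation:

$$0=\int_\Omega e(u)\phi|\nabla q|^2dx+\int_{\{s<y<\delta\}}\frac{e(u)\beta}{e'(u)}\,q^2dx.$$

Both terms are nonnegative, so $\nabla q=0$ on $\{y>s\}$. □

In the plane, a small piece of a component suffices to bound the dimension.

**Lemma 4.4.** *Let $d=2$ and assume (H2)(ii). For each component $\omega$ of $\mathcal I$, the space $\mathcal N|_\omega$ of restrictions has dimension at most $2$.*

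*Proof.* If $X=0$ a.e. in $\omega\setminus\mathcal A$, then (4.1) and (H2)(ii) show that each $q\in\mathcal N$ vanishes on a subset of $\omega$ of positive measure. By (UC), $\mathcal N|_\omega=\{0\}$.

Otherwise $X$ has a Lebesgue point in the open set $\omega\setminus\mathcal A$ with value $X_0\ne0$. We move this point to the origin. If $\dim\mathcal N|_\omega>2$, there is $q\in\mathcal N$, not identically zero on $\omega$, with $q(0)=0$ and $\nabla q(0)$ parallel to $X_0$. Averaging (4.1) over small discs gives $X_0\cdot\nabla q(0)=0$. Thus $\nabla q(0)=0$.

We identify $\mathbb R^2$ with $\mathbb C$ and use the similarity principle of Bers and Vekua. The function $W=\partial_1q-i\partial_2q$ satisfies $\bar\partial W=\frac12\Delta q=\gamma W$ with $|\gamma|\le C|\nabla e(u)|\in L^6$. On a small disc, the Cauchy transform $s$ of $\gamma$ lies in $W^{1,6}$, so it is continuous, and $\exp(-s)W$ is holomorphic. By (UC), $W$ does not vanish identically on the disc. Hence there are $c\ne0$ and $k\ge1$ with

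$$W(x)=cx^k+o(|x|^k),\qquad q(x)=O(|x|^{k+1}).$$

Equation (4.1) reads $\operatorname{Re}(XW)=\beta q$. We evaluate it at $rx$, divide by $r^k$ and let $r\to0$ in $L^1(B_1(0))$. This gives $\operatorname{Re}(X_0cx^k)=0$ on $B_1(0)$, which is impossible for $k\ge1$. □

**Lemma 4.5.** *Let $d=3$ and $b=0$, let $\beta,g$ be Lipschitz, and assume (H1). Then $\dim\mathcal N|_\omega<\infty$ for each component $\omega$ of $\mathcal I$.*

*Proof.* In $\omega$ we have $Ay=f(u)\in H^1\cap L^\infty$, so $y\in W^{2,5}_{\rm loc}(\omega)\subset C^1(\omega)$. It follows that $-\Delta y=(f(u)+\nabla e(u)\cdot\nabla y)/e(u)\in H^1_{\rm loc}(\omega)$, and $y\in H^3_{\rm loc}(\omega)$.

By [2], the critical values of a $C^1$ function in $W^{3,1}(\mathbb R^3)$ form a null set. After localization this gives a regular value $t$ of $y|_\omega$ with $0<t<\min\{\delta,\max_\omega y\}$. The nonempty open set $O=\omega\cap\{y>t\}$ has a $C^1$ boundary and compact closure in $\omega$.

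By continuity, the transport equation holds everywhere on $\partial O$, where the outer normal is $-\nabla y/|\nabla y|$. Green's formula gives

$$\int_Oe(u)|\nabla q|^2dx=-\int_{\partial O}\frac{e(u)\beta}{e'(u)|\nabla y|}\,q^2\,dS\quad\text{for }q\in\mathcal N.$$

Thus $|q|_{H^1(O)}\le C(|q|_{L^2(O)}+|q|_{L^2(\partial O)})$. The embedding and the trace map are compact, so $\mathcal N|_O$ is finite dimensional. By (UC), restriction from $\omega$ to $O$ is injective. □

### 4.2. First order necessary conditions

We can now state the main result.

**Theorem 4.6.** *Let $F$ be given by (1.2), and let $u$ be a local solution of (P), or merely B-stationary. Assume one of the following.*

(a) *$b\ne0$, and (H1) holds.*

(b) *$b=0$, $\beta e'(u)\ge0$, $(\beta,g)\ne0$ a.e. on $\{y=0\}$, and (H1) holds.*

(c) *$d=2$, $\mathcal I$ has finitely many components, and (H2) holds.*

(d) *$d\in\{2,3\}$, $b=0$, $\mathcal I$ has finitely many components, and (H1) holds. If $d=3$, then either $\beta e'(u)\ge0$ or $\beta$ and $g$ are Lipschitz.*

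*Then $u$ is strongly stationary: there is a pair $(p,\mu)$ which satisfies (1.3)–(1.6) and*

$$p\in\mathcal C,\qquad\langle\mu,v\rangle\ge0\quad\text{for all }v\in\mathcal C.$$

*In cases (a) and (b), $\mathcal C$ is the usual critical cone, and $(p,\mu)$ is the only solution of (1.3)–(1.5).*

*Proof.* By Theorem 3.3 and Lemma 2.2, existence only requires a bound on $\dim\mathcal N$.

In case (a), $\mathcal N=\{0\}$ by Lemma 4.2. In case (b), $Z$ is a null set. Lemmas 4.1(a) and 4.3 then give $\nabla q=0$ a.e. in $\Omega$ for $q\in\mathcal N$, so again $\mathcal N=\{0\}$.

In cases (c) and (d), Lemma 4.1(b) gives $\dim\mathcal N\le\sum_\omega\dim\mathcal N|_\omega$, where the sum runs over the finitely many components. In case (c) each term is finite by Lemma 4.4. In case (d) with $d=3$ we use Lemma 4.3 or Lemma 4.5. Case (d) with $d=2$ is contained in (c). Indeed, $\min\{y,\delta\}$ is not constant on any component $\omega$. Hence $X=e'(u)\nabla y\ne0$ on a subset of $\omega\cap\{y<\delta\}$ of positive measure, and (H1) implies (H2).

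For uniqueness, let $q$ be the difference of two adjoint states satisfying (1.3)–(1.5). Then (3.1) and (3.3) hold, and $a(q,\chi y)=0$ for $\chi\in C_c^\infty(\mathcal I)$. Given $v\in C_c^\infty(\mathcal I)$, mollifications $\chi_n$ of $v/y$ converge uniformly and in $H^1$, so $\chi_ny\to v$ in $H_0^1(\Omega)$. Since $Z$ is a null set in cases (a) and (b), condition (3.2) follows. Thus $q\in\mathcal N=\{0\}$. □

By Lemma 2.2, strong stationarity is equivalent to B-stationarity in all four cases. The theorem also identifies the limit of the penalization in [9].

**Corollary 4.7.** *In the setting of [9, Th. 4.5], assume (1.2) and $e'\ne0$, and suppose that the limit $u^*$ satisfies (a) or (b). Then the whole sequence of penalized adjoint states converges weakly in $H_0^1(\Omega)$ to $-p$, where $p$ is the multiplier of Theorem 4.6.*

*Proof.* By [9, Th. 4.5], every subsequence has a further subsequence whose weak limit, with reversed sign, solves (1.3)–(1.5). This solution is unique. □

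We close with three comments on the hypotheses.

First, provided (H1) holds, Examples 5.3.1 and 5.3.3 of [9] fall under (a), and Example 5.3.2 of [9] falls under (b).

Second, for $F=0$ condition (H2)(i) is automatic by (2.3), and the number of components can be bounded in terms of the data. Suppose that $\{g>0\}$ agrees a.e. with an open set having $n$ components. By the strong maximum principle this open set lies in $\mathcal I$. It meets every component $\omega$ of $\mathcal I$, since $0<\int_\omega e(u)|\nabla y|^2dx=\int_\omega gy\,dx$. So $\mathcal I$ has at most $n$ components.

Third, the removal of the obstacle from $Z$ cannot be avoided in (c). For $F=0$, $g=0$ and $y_d=1$, the usual critical cone would require both $p\ge0$ and $Ap\le-1$.

## 5. EXAMPLES

In this section $e(t)=t$ and $F=0$. The first and third examples use the following construction.

Let $\hat\Omega$ be a disc or an interval. Let $Y\in W^{2,\infty}(\hat\Omega)$, $Y\ge0$, and a Lipschitz function $\hat P$ vanish on $\partial\hat\Omega$. Assume that $\rho=\nabla Y\cdot\nabla\hat P$ has positive mean. On $\Omega=R\hat\Omega$ put $y=Y(\cdot/R)$ and $P=\hat P(\cdot/R)$, and define $u$ by

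$$(u,h)_{H^2}=(h\nabla y,\nabla P)\quad\text{for all }h\in H^2(\Omega).\tag{5.1}$$

Testing with $1$ and with $u$ shows that $\tilde u=R^2u(R\,\cdot)$ has the same mean as $\rho$, and that

$$R^{-2}|\nabla\tilde u|_{L^2}^2+R^{-4}|D^2\tilde u|_{L^2}^2\le|\rho|_{L^2}^2.$$

So $\tilde u$ tends uniformly to a positive constant as $R\to0$. We fix a small $R$, choose $0<\underline\epsilon<\min u$ and set $g=Ay$. Then $y=y(u)$, $\lambda=0$ and $\mathcal A=\emptyset$.

Finally let $M\in H^{-1}(\Omega)$ satisfy $AP+M\in L^2(\Omega)$, and put $y_d=y-\alpha(AP+M)$. The pair $\alpha(P,M)$ solves (1.3) and (1.4). For $w=u+h\in U$ and $z=y(w)-y$, we test the two state equations with $P$ and use (5.1) to obtain

$$J(w)-J(u)=\tfrac12|z|_{L^2}^2+\alpha\Big[\langle M,z\rangle+(\lambda(w),P)-(h\nabla z,\nabla P)+\tfrac12|h|_{H^2}^2\Big].\tag{5.2}$$

### 5.1. A biactive circle

Let $\hat\Omega$ be the unit disc, $M=0$, and

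$$Y=(1-|x|^2)^2(1-4|x|^2)^2,\qquad\hat P=Y+\tau(1-|x|^2),$$

with $|\tau|$ so small that $\rho$ has positive mean. The hypotheses in case (b) hold. Elements of $\mathcal C$ have a nonnegative trace on the biactive circle $\{|x|=R/2\}$.

If $\tau\ge0$, then $(\lambda(w),P)\ge0$. Integration by parts gives $|(h\nabla z,\nabla P)|\le C|h|_{H^2}|z|_{L^2}$. By (5.2), $u$ is a global solution for small $\alpha$.

If $\tau<0$, the pair $(\alpha P,0)$ still satisfies (1.3)–(1.6). Since $\mu=0$, it also satisfies the pointwise alternative of M-stationarity, which asks that one multiplier vanish or both be positive. But $P<0$ on the circle. By Theorem 4.6, $u$ is not B-stationary, and hence not a local solution.

### 5.2. An active bound

Let $\Omega$ be the unit disc and $Y$ as above. Take $g=-\Delta Y$, $y_d=Y+1$ and $\underline\epsilon=1$. At $u\equiv1$ we have $y=Y$ and $\lambda=0$, and all hypotheses of (c) except (H2)(ii) hold. Strong stationarity would give $-\Delta p\le-1$, hence $p\le-(1-|x|^2)/4$. This contradicts $p\in\mathcal C$.

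Nevertheless $u$ is a local solution for large $\alpha$. Let $w=1+h$ with $h\ge0$ small in $H^2$, and let $\hat y\in H_0^1(\Omega)$ solve $-\operatorname{div}(w\nabla\hat y)=g$. A Neumann series in $W_0^{1,4}(\Omega)$ gives, uniformly in $\Omega$,

$$\hat y=Y+\xi+O(|h|_{L^\infty}^2),\qquad-\Delta\xi=\operatorname{div}(h\nabla Y),\quad\xi\in H_0^1(\Omega).$$

The gradient of the Green function is bounded by $C/|x-x'|$, and $\nabla Y$ is Lipschitz. Therefore

$$|\xi|_{L^1}\le C|h|_{L^1},\qquad|\xi(x)|\le C|h|_{L^1}+C|\nabla Y(x)|\,|h|_{L^\infty}.$$

Since $|\nabla Y|^2\le CY$, we get $\hat y\ge-\kappa$ with $\kappa=C(|h|_{L^1}+|h|_{H^2}^2)$.

The function $(y(w)-\hat y-\kappa)^+$ vanishes where $\lambda(w)>0$. Testing the equation for $y(w)-\hat y$ with it shows that $y(w)\le\hat y+\kappa$. Consequently

$$J(w)-J(u)\ge-\int_\Omega(y(w)-Y)\,dx+\alpha|h|_{L^1}+\tfrac\alpha2|h|_{H^2}^2\ge\big(\tfrac\alpha2-C\big)\big(|h|_{L^1}+|h|_{H^2}^2\big).$$

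Thus (H2)(ii) cannot be dropped from (c), and (H1) cannot be dropped from (b) or (d).

### 5.3. One space dimension

We use the construction with $\hat\Omega=(-2,2)$, $Y=((1-x^2)^+)^2$, and $\hat P=Y+(1+3x)/2$ on $[-1,1]$. The values of $\hat P$ elsewhere do not affect $u$. We have $P(-R)=-1$, $P(R)=2$ and $Z=\{|x|\ge R\}$ up to a null set. Moreover $\int_\Omega g\,dx=0$, and $g<0$ in $(-R,R)$ near $\pm R$. Put

$$c_\pm(w)=\Big(\int_{\{R<\pm x<2R\}}w^{-1}dx\Big)^{-1},\qquad c_\pm=c_\pm(u),\qquad M=-c_-\delta_{-R}+2c_+\delta_R.$$

Extend $P$ by quadratic polynomials so that $P\in H_0^1(\Omega)$ and $AP+M\in L^2(\Omega)$. All hypotheses of (c) and (d) hold, except the one on the dimension.

The space $\mathcal N$ is spanned by the function $q$ with $q=1$ on $[-R,R]$ and $Aq=c_-\delta_{-R}+c_+\delta_R$. A strong multiplier would satisfy $p-\alpha P\in\mathcal N$, so $p=\alpha(P+tq)$ and $\mu=\alpha(M-tAq)$ for some $t$. The condition $p(-R)\ge0$ requires $t\ge1$, while $\mu\ge0$ requires $t\le-1$. So $u$ is not strongly stationary.

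We show that $u$ is a local solution for small $\alpha$. As $w\to u$ we have $y(w)\to y$ uniformly. By (2.1), $\lambda(w)$ is then concentrated in shrinking inner neighbourhoods of $\pm R$, with masses $\Lambda_\pm$. Integration of the state equation gives

$$\Lambda_-+\Lambda_+=c_-(w)z(-R)+c_+(w)z(R),\qquad z(\pm R)\ge0.$$

If $\Lambda_->0$, then $y(w)$ has a zero $x_0>-R$ such that $g\le0$ on $(-2R,x_0)$. Testing with $y(w)$ on this interval shows that $z(-R)=0$. Likewise, $\Lambda_+>0$ implies $z(R)=0$.

Hence at most one of $z(\pm R)$ is positive, and $\Lambda_\pm=c_\mp(w)z(\mp R)$. It follows that

$$\langle M,z\rangle+(\lambda(w),P)=(c_-+o(1))z(-R)+(c_++o(1))z(R)\ge0.$$

Finally, integration by parts, interpolation and (2.4) give

$$|(hz',P')|\le C|h|_{H^2}|z|_{L^\infty}\le C|h|_{H^2}^{3/2}|z|_{L^2}^{1/2}\le\tfrac12|h|_{H^2}^2+C|z|_{L^2}^2.$$

The constants do not depend on $\alpha$, so (5.2) proves local optimality for small $\alpha$. Therefore the case $d=1$ cannot be included in Theorem 4.6(c), (d), nor in the finite dimensional alternative of Theorem 3.3.
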